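# PASS/FAIL IS ENOUGH IF THE POOL IS LARGE: A SHARP THRESHOLD FOR ASSEMBLY CEILINGS WITHOUT SUBGOAL GRADES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can final answers alone reveal which language models would solve a query together? The assembly ceiling of a team depends on each member's competence on each subgoal, and the CAPS framework learns these competences by fitting a rank-$r$ logistic model to subgoal grades. We show that, within this same model, a large pool makes the grades unnecessary. Take $K$ models and $n$ queries with $L\ge2$ subgoals each, and let $d=r+1\ge2$. If $K>dL$ and $n(K-dL)>d(K-d)$, then for almost every instance the table of end-to-end accuracies determines every subgoal competence, up to the names of the subgoals. The rank and the subgoal counts need not be known, because the truth is the unique exact fit of lowest dimension. If either inequality is strictly reversed, then for almost every instance the table determines the ceiling of no team with two or more members. The critical pool size is therefore exactly $dL+1$. The proof reduces local recovery to matrix completion and uses Ax's differential argument for exponentials to turn one spare observation into global uniqueness. For random pools, one pass/fail bit per model and query suffices to choose a team with polynomially vanishing regret.

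## 1 INTRODUCTION

An assembly composer builds its answer from the partial work of several models. Anonymous (2026), hereafter the CAPS paper, measures the potential of a team by the probability that every subgoal is solved by some member. Estimating this ceiling appears to require looking inside solutions. The proof of Corollary 5 in that paper gives two pools with the same end-to-end behavior and different best teams. Accordingly, CAPS grades subgoals, corrects the grades for upstream errors, and completes them with a low-rank model. It uses the large routing corpora (Hu et al., 2024; Huang et al., 2025), which record only final outcomes, for selection alone.

The counterexample places no structure on the pool, whereas the method assumes a good deal. We ask whether the obstruction survives that assumption: *if subgoal competences follow the low-rank model, do end-to-end accuracies already determine the assembly ceiling?*

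An accuracy is a product of subgoal competences, and one product says little about its factors. The factors of different models are tied together, however. Each query contributes $dL$ unknowns, and a pool of $K$ models supplies $K$ equations for it. Counting alone settles nothing. The model embeddings are unknown too, the equations could be dependent, and even independent nonlinear equations can have several solutions. We prove that none of these difficulties raises the threshold.

Our contributions are the following.

- **Global recovery at the parameter count.** When $K>dL$, one more accuracy than the dimension of the model determines almost every instance, including its rank and subgoal counts.
- **A converse for every team.** Below the count, the ceiling of every team of at least two members can be changed without changing any accuracy.
- **An exchange rate.** For local recovery, an end-to-end accuracy is worth exactly one optimally chosen subgoal measurement.
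- **Selection from single outcomes.** As a random pool and benchmark grow, one binary outcome per model and query yields consistent ceilings and a near-optimal team.

## 2 RELATED WORK

**Model Portfolios.** The assembly ceilings and the competence model are those of the CAPS paper. Chen (2026) shows that average pairwise correlation does not determine the ceiling of selection composers. Both papers establish non-identifiability through particular examples. We determine when the assembly obstruction is typical and when it has measure zero.

**Conjunctive Response Models.** Products of logistic factors go back to Sympson (1978) and Whitely (1980). Whitely identifies the factors from separately scored subtasks, much as CAPS does. Bolt & Lall (2003) estimate such models numerically from whole-item responses. Identifiability theories exist for discrete latent skills (Gu & Xu, 2018; Lin & Xu, 2026). Gordon et al. (2023) reach the parameter count, for local identifiability, in a product model with uniform binary latents. Our embeddings are continuous and our conclusion is global.

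**Neural Network Identifiability.** A negative log-accuracy is a one-hidden-layer softplus network evaluated at a model's embedding. Sussmann (1992) and Vlačić & Bölcskei (2019) recover networks from their entire input–output maps. For analytic families with $P$ parameters, $2P+1$ generic known inputs distinguish all distinct maps (Sontag, 2002; Grohs & Trödler, 2026). Here that would mean $2dL+1$ models with known embeddings. For almost every instance we need $dL+1$, and no embedding is known.

**Rigidity and Transcendence.** We borrow the use of redundant measurements, and of linear dependencies among their differentials, from global rigidity (Hendrickson, 1992; Connelly, 2005). Singer & Cucuringu (2010) and Király et al. (2015) bring this viewpoint to matrix completion. The multilinear step in Lemma 5 is the classical treatment of generic points on flats (Lovász, 1977). Lemma 10 is the core of Ax's (1971) proof of the functional Schanuel conjecture, and we reproduce its proof only for completeness.

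## 3 PRELIMINARIES

**Pool, subgoals, and competence.** There are $K\ge2$ members and $n$ queries. An anchor, if present, is one of the members. Query $i$ has a set $I_i$ of $L_i\ge1$ subgoals, and these sets partition $[J]$. Following Eq. (11) of the CAPS paper, member $m$ solves subgoal $j$, given correct prerequisites, with probability $1-s_{mj}$, where

$$s_{mj}=\frac1{1+\exp(x_{mj})},\qquad x_{mj}=\langle u_m,v_j\rangle+a_m+b_j,\qquad u_m,v_j\in\mathbb R^r. \tag{1}$$

These events are independent given the parameters, as in that paper's Assumption 8. We write $\vartheta$ for the vector of all parameters and $X=(x_{mj})$ for the logit matrix. "Almost every" refers to Lebesgue measure on $\vartheta$.

**Accuracies and ceilings.** A member answers correctly when it solves every subgoal. Whatever the prerequisite graph, the *accuracy table* is

$$p_{mi}=\prod_{j\in I_i}(1-s_{mj}). \tag{2}$$

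The splice-capable assembly ceiling of a team $S\subseteq[K]$ is

$$V^\ddagger(S)=\frac1n\sum_{i=1}^n V_i(S),\qquad V_i(S)=\prod_{j\in I_i}\Big(1-\prod_{m\in S}s_{mj}\Big). \tag{3}$$

The table fixes the joint law of all final outcomes, so it is everything that unlimited pass/fail grading can reveal.

**Formats and dimension.** A *format* is a tuple $(r;L_1,\dots,L_n)$. Put $d=r+1$ and $L=\max_iL_i$. Let $\bar X$ be $X$ centered so that all row and column sums vanish. The logit matrices of a format form the variety $\mathcal V=\{X:\operatorname{rank}\bar X\le r\}$, which is irreducible because it is the image of the polynomial map $\vartheta\mapsto X$.

Let $\hat U$ and $\hat V$ have rows $(1,u_m)$ and $(1,v_j)$. Over the field $F_0=\mathbb R(\vartheta)$, the partial derivatives of $X$ span

$$T=\{\hat UP+Q\hat V^\top:\ P\in F_0^{d\times J},\ Q\in F_0^{K\times d}\}.$$

The quotient $F_0^{K\times J}/T$ is the tensor product of the cokernels of $\hat U$ and $\hat V$. The *dimension* of the format is therefore

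$$N=\dim\mathcal V=\dim T=KJ-(K-d)_+(J-d)_+. \tag{4}$$

The true format always has $r\ge1$ and $L\ge2$. Competing formats may have any $r'\ge0$ and $L_i'\ge1$.

## 4 IDENTIFIABILITY HAS A SHARP THRESHOLD

### 4.1 Above the threshold, every competence is determined

**Theorem 1 (Recovery from final answers).** *Suppose $K>dL$ and $Kn>N$. For almost every $\vartheta$, the following holds. If parameters $\vartheta'$, in any format of dimension $N'\le N$, produce the same accuracy table, then the two formats are equal and $X'$ is obtained from $X$ by permuting the subgoal columns within each query.*

The permutation is common to all members. The table thus shows whether two members fail at the same subgoal or at different ones. In particular, it determines $V^\ddagger(S)$ for every team, and hence the best team under every budget, without grades, prefix-forced probes, or a prerequisite graph.

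The smaller splice-free ceiling of the CAPS paper is less accessible. It also depends on where each recovered subgoal sits in the prerequisite graph. Eq. (2) is symmetric in the subgoals, so the table leaves that finite choice open.

The exceptional set cannot be removed. Take $r=1$, zero intercepts, and two subgoals per query with $v_j=\pm t$. Members with $u_m=1$ and $u_m=-1$ then have identical accuracies. As $t\to\infty$, a pair of opposite signs has ceiling tending to one, while a pair of equal signs has ceiling tending to zero. This is a smooth version of the CAPS specialist example. Theorem 1 shows that such exact ambiguities have measure zero above the threshold.

### 4.2 Below the threshold, no team's ceiling is determined

Too few equations leave some parameters free, but the ceiling is a single number and might still be fixed. It is not.

**Theorem 2 (Failure for every team).** *Suppose $K<dL$ or $Kn<N$. For almost every $\vartheta$ and every team with $|S|\ge2$, the parameters of the same format with the same accuracy table realize an open interval of values of $V^\ddagger(S)$ around the true value.*

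**Proposition 3 (The boundary).** *If $K\ge dL$ and $Kn\ge N$, then for almost every $\vartheta$ only finitely many matrices in $\mathcal V$ share its accuracy table.*

Under the hypotheses of Proposition 3 we have $K>d$. We also have $J>d$, since otherwise $N=KJ>Kn$. Whenever $K,J>d$, Eq. (4) gives

$$Kn-N=\sum_i(K-dL_i)-d(K-d). \tag{5}$$

Each query spends $dL_i$ equations on its own subgoals. The remaining equations must pay for the $d(K-d)$ degrees of freedom of the embeddings.

**Corollary 4 (Critical pool size).** *Let every query have $L$ subgoals. If $K\le dL$, the conclusion of Theorem 2 holds for every $n$. If $K\ge dL+1$, the conclusion of Theorem 1 holds when*

$$n>\frac{d(K-d)}{K-dL},$$

*and that of Theorem 2 holds when this inequality is strictly reversed.*

Table 1 evaluates the threshold at the rank used by CAPS. Its 42-model pool is large enough for two-subgoal queries and too small for three-subgoal queries.

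*Table 1: Queries sufficient for recovery from exact accuracies at $r=16$.*

| Pool size $K$ | Subgoals $L$ | Queries $n$ |
|---|---|---|
| 42 | 2 | 54 |
| 42 | 3 | no number suffices |
| 100 | 3 | 29 |
| 1000 | 22 | 27 |

### 4.3 One accuracy is worth one grade

Call $e=(m,j)$ an *entry* and $c=\{m\}\times I_i$ a *cell*, and write $p_c=p_{mi}$. Let $\xi_e$ be the linear functional on $T$ that reads entry $e$. Measuring one intrinsic competence supplies $\xi_e$, whereas the differential of $\log p_c$ is

$$\rho_c=\sum_{e\in c}s_e\xi_e. \tag{6}$$

Ranks of these functionals are taken over the field $F_1=F_0(s_e:e\in[K]\times[J])$. They equal the ranks of the corresponding Jacobians at almost every $\vartheta$. A *transversal* of a family of cells chooses one entry from each cell.

**Lemma 5 (Exchange rate).** *For any family $\mathcal C$ of cells, the rank of $\{\rho_c:c\in\mathcal C\}$ equals the largest rank of $\{\xi_e:e\in\mathcal T\}$ over transversals $\mathcal T$ of $\mathcal C$.*

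Local recovery from accuracies is therefore possible exactly when some design that probes one subgoal per cell permits local low-rank completion. Such a design exists as soon as counting allows it.

**Lemma 6 (Full rank and redundancy).** *If $K\ge dL$ and $Kn\ge N$, the $\rho_c$ have rank $N$. If both inequalities are strict, the rank remains $N$ after deleting any one cell.*

Redundancy leads to global uniqueness as follows. Each cell takes part in a dependency $\sum_cw_c\rho_c=0$. Ax's lemma forces the quantities $w_cs'_e$ of any competing solution to be rational combinations of the true quantities $w_cs_e$. A rescaling argument then upgrades the single equation $\prod_{e\in c}(1-s_e)=\prod_{e\in c}(1-s'_e)$ to the polynomial identity $\prod(1-\lambda s_e)=\prod(1-\lambda s'_e)$, whose roots give the individual factors. Appendix B contains the full proofs.

## 5 SELECTING A TEAM FROM ONE BIT PER CELL

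An evaluation may run each model only once per query. Individual accuracies then cannot be estimated in isolation, but the large table contains many overlapping small tables to which Theorem 1 applies.

**Assumption 7 (Random pool and benchmark).** Every query has $L$ subgoals. The member vectors $(u_m,a_m)$ are i.i.d. on $[-R,R]^d$. Independently, the query vectors $(v_j,b_j)_{j\in I_i}$ are i.i.d. on $[-R,R]^{dL}$. Both laws have densities bounded above and below by positive constants. Given the parameters, we observe independent outcomes $C_{mi}\sim\operatorname{Bernoulli}(p_{mi})$.

Let $\hat\vartheta$ minimize $\sum_{m,i}(C_{mi}-p_{mi}(\hat\vartheta))^2$ over the same boxes. Members and queries are shuffled uniformly before minimizing, so that ties are broken symmetrically. Let $\hat V$ be Eq. (3) evaluated at $\hat\vartheta$, and put $M=\min(K,n)$.

**Theorem 8 (Vanishing regret without grades).** *Fix $r,L,R$, the two densities, and a team size $k$. Under Assumption 7 there is $\gamma\in(0,1)$ such that, as $M\to\infty$, each fixed team of size $k$ satisfies*

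$$\mathbb E\,|\hat V(S)-V^\ddagger(S)|=O(M^{-\gamma}).$$

*If $\hat S$ maximizes $\hat V$ over the size-$k$ subsets of the first $\lceil M^{\gamma/(2k)}\rceil$ members, then*

$$\mathbb E\Big[\max_{S\subseteq[K],\,|S|=k}V^\ddagger(S)-V^\ddagger(\hat S)\Big]=O\big(M^{-\gamma/(4kd)}\big).$$

Members outside the shortlist still matter. Their outcomes expose the subgoal structure against which the shortlisted members are compared.

## 6 CONCLUSIONS AND FUTURE WORK

Under the low-rank model, final answers determine assembly ceilings once the pool has $(r+1)L+1$ members and the benchmark is long enough. With fewer members, no number of queries compensates.

These results concern information and have four limitations. They assume that the logistic model and local independence hold exactly. The least-squares problem is nonconvex, and we give neither an efficient solver nor experiments. The exponent $\gamma$ is not explicit and may be small, so subgoal grades may remain far cheaper in practice. Finally, on the boundary we prove finiteness and leave uniqueness open. With equal subgoal counts, this affects at most one value of $n$ for each $K$.

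## A DEFERRED STATEMENTS

**Lemma 9 (Failure rates are free variables).** *The functions $s_e$ are algebraically independent over $F_0$.*

Consequently, for each cell $c$ and real $\lambda\ne0$, there is an automorphism $\tau_{c,\lambda}$ of $F_1$ that multiplies $s_e$ by $\lambda$ for $e\in c$ and fixes $F_0$ and all other $s_e$. Acting on coefficients, it sends $\rho_c$ to $\lambda\rho_c$ and fixes the other $\rho_{c'}$.

Let $\mathcal O$ be the ring of real-analytic functions on an open ball, and let $F$ be its fraction field. A *derivation* is any $\mathbb R$-linear map $D:F\to F$ satisfying the Leibniz rule, with no continuity required. For $y\in\mathcal O$ define

$$\theta_D(y)=\frac{D(\exp y)}{\exp y}-Dy.$$

This expression is $F$-linear in $D$, is $\mathbb Q$-linear in $y$, and vanishes when $y$ is constant.

**Lemma 10 (Ax).** *If $y_1,\dots,y_q\in\mathcal O$ are $\mathbb Q$-linearly independent modulo constants, then $D\mapsto(\theta_D(y_1),\dots,\theta_D(y_q))$ maps the derivations onto $F^q$.*

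**Fact 11 (Tame geometry).** We use the following published results. "Definable" refers to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$, which includes every set described by a first-order formula in polynomials and $\exp$.

1. A definable set that is not null contains a ball. A definable family of nonempty sets indexed by a ball has a choice function that is analytic on a smaller ball. For a definable map on a set of dimension $N$, the values with infinite fiber form a definable set of dimension less than $N$ (van den Dries & Miller, 1994; van den Dries, 1998).
2. If $f,g$ are continuous subanalytic functions on a compact box and $f$ vanishes wherever $g$ does, then $|f|\le A|g|^\beta$ for some $A>0$ and $\beta\in(0,1]$. This is Łojasiewicz's inequality (Bierstone & Milman, 1988).
3. The $t$-neighborhood of a bounded null subanalytic set has volume $O(t)$ as $t\to0$ (Yomdin & Comte, 2004).

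## B PROOFS

### B.1 Proof of Lemma 9

Since $\exp(x_e)=1/s_e-1$, it suffices to treat the exponentials. An algebraic relation among them has the form

$$\sum_\nu P_\nu(\vartheta)\exp(\nu\cdot x(\vartheta))=0,$$

with finitely many distinct integer vectors $\nu$ and nonzero polynomials $P_\nu$. The polynomials $\nu\cdot x$ vanish at the origin. They are distinct, because the monomial $u_{m1}v_{j1}$ occurs only in $x_{mj}$.

Choose $\vartheta_0$ at which their values are distinct and no $P_\nu$ vanishes. On the ray $t\vartheta_0$, any two exponents differ by a nonconstant polynomial in $t$. One term therefore dominates as $t\to\infty$, a contradiction. □

### B.2 Proof of Lemma 10

If the map is not onto, some nonzero $(c_j)\in F^q$ satisfies $\sum_jc_j\theta_D(y_j)=0$ for all $D$. Choose it with minimal support and with one coefficient equal to 1.

Let $\partial$ be an ordinary partial derivative and $[\partial,D]=\partial D-D\partial$. For $z=\exp y$,

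$$\frac{[\partial,D]z}{z}=\partial\Big(\frac{Dz}{z}\Big)-D\Big(\frac{\partial z}{z}\Big)=\partial\Big(\frac{Dz}z\Big)-D\partial y,$$

so $\theta_{[\partial,D]}(y)=\partial\theta_D(y)$. Differentiating the relation for $D$ and subtracting the relation for $[\partial,D]$ gives $\sum_j(\partial c_j)\theta_D(y_j)=0$. This relation has smaller support, so it is trivial. Hence every $c_j$ is a real constant.

Let $\kappa_1,\dots,\kappa_t$ be a $\mathbb Z$-basis of the group generated by the $c_j$, and write $c_j=\sum_ln_{jl}\kappa_l$. Put $z_l=\exp(\sum_jn_{jl}y_j)$ and $y=\sum_jc_jy_j$. Then

$$\sum_l\kappa_l\frac{Dz_l}{z_l}=Dy\qquad\text{for all }D. \tag{7}$$

The hypothesis on the $y_j$ makes $z_1$ nonconstant, hence transcendental over $\mathbb R$. Extend it to a transcendence basis of $E=\mathbb R(z_1,\dots,z_t,y)$, and let $E_0$ be generated over $\mathbb R$ by the other basis elements. Then $E/E_0$ is a function field in one variable.

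Its derivation $d/dz_1$ extends to $F$, so Eq. (7) gives the identity $\sum_l\kappa_l\,dz_l/z_l=dy$ between differentials of $E/E_0$. Taking residues at a zero of $z_1$ yields $\sum_l\kappa_l\operatorname{ord}(z_l)=0$ with $\operatorname{ord}(z_1)>0$. This contradicts the independence of the $\kappa_l$. □

### B.3 Proof of Lemma 5

Write the functionals in an $F_0$-basis of the dual of $T$. By multilinearity, a minor with rows $\rho_{c_1},\dots,\rho_{c_q}$ equals

$$\sum_{e_1\in c_1,\dots,e_q\in c_q}s_{e_1}\cdots s_{e_q}\det(\xi_{e_1},\dots,\xi_{e_q}),$$

where each determinant uses the same columns and lies in $F_0$. The monomials are distinct. By Lemma 9, the minor is nonzero exactly when one of these determinants is nonzero. □

### B.4 Proof of Lemma 6

Put $h_i=K-dL_i$. If a cell $\{m_0\}\times I_{i_0}$ is deleted, lower $h_{i_0}$ by one. In either case the hypotheses and Eq. (5) give

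$$0\le h_i\le K-d,\qquad \sum_ih_i\ge d(K-d).$$

*The design.* Choose a set $B$ of $d$ members and arrange the other $K-d$ members in a cycle. Going around the cycle repeatedly, give the queries consecutive blocks $H_i$ of lengths $h_i$. Every member outside $B$ then lies in the blocks of at least $d$ distinct queries.

If a cell is deleted, choose $B$ to avoid $m_0$ and start with query $i_0$ immediately after $m_0$. Since $h_{i_0}<K-d$, we have $m_0\notin H_{i_0}$.

In query $i$, assign the members of $B\cup H_i$ to the first subgoal $j_i$. Exactly $d(L_i-1)$ undeleted cells of this query remain. Assign $d$ of them to each other subgoal. This defines a transversal.

*Its rank.* Suppose $Y=\hat UP+Q\hat V^\top$ vanishes on the transversal. Any $d$ rows of $\hat U$, or of $\hat V$, are independent over $F_0$. Replacing $(P,Q)$ by $(P+G\hat V^\top,Q-\hat UG)$ for a suitable $G$, we may assume that the rows of $Q$ indexed by $B$ vanish.

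The entries in $B\times\{j_i\}$ then force column $j_i$ of $P$ to vanish for every $i$. Each remaining row of $Q$ is thus orthogonal to at least $d$ rows of $\hat V$, so $Q=0$. Each remaining column of $P$ is orthogonal to $d$ rows of $\hat U$, so $P=0$. The transversal has rank $N$, and Lemma 5 applies. □

### B.5 Proof of Theorem 1

*Step 1: an analytic competitor.* There are countably many formats, so fix one with $N'\le N$. The set of $\vartheta$ that admit a counterexample $\vartheta'$ in this format is definable. Suppose it is not null. By Fact 11(1), there is a ball $\mathcal B$ on which a counterexample $\vartheta'(\vartheta)$ depends analytically on $\vartheta$.

We work in the field $F$ of this ball, which contains $F_1$. Primed symbols refer to the competitor, whose cells are indexed by the same member–query pairs. By assumption $p'_c=p_c$ for all $c$.

We first rule out $r'=0$. In that case every $p_c$ is a rational function of the $K+J'-1=N'$ functions $\exp(a'_m-a'_1)$, for $m\ge2$, and $\exp(a'_1+b'_j)$. But the $p_c$ are nonconstant polynomials in disjoint sets of the $s_e$, so they are algebraically independent by Lemma 9. There are $Kn>N'$ of them, a contradiction. Hence $r'\ge1$.

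*Step 2: the competitor fills its variety.* Define $\Lambda(Y)_c=\sum_{e\in c}s_eY_e$, and define $\Lambda'$ from $s'$ in the same way. Let $T_F$ be the $F$-span of $T$. Let $T'$ be the $F$-column space of the Jacobian of $\vartheta'\mapsto X'$, evaluated at $\vartheta'(\vartheta)$, so that $\dim T'\le N'$. By the chain rule for polynomials, every derivation satisfies $DX\in T_F$ and $DX'\in T'$.

For each ordinary partial derivative $\partial$,

$$\Lambda(\partial X)=\partial\log p=\Lambda'(\partial X').$$

These vectors span $\Lambda(T_F)$, which has dimension $N$ by Lemma 6. Comparing dimensions gives

$$N'=N,\qquad \Lambda(T_F)=\Lambda'(T'), \tag{8}$$

and shows that $\vartheta\mapsto X'$ has rank $N'$ somewhere on $\mathcal B$. Its image is therefore Zariski dense in the irreducible $N'$-dimensional variety $\mathcal V'$. Since $r'\ge1$, this variety contains zero and every matrix unit, so it lies in no affine hyperplane. The functions $x'_e$ are thus linearly independent modulo constants.

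*Step 3: a rational relation.* Let $w$ be any dependency $\sum_cw_c\rho_c=0$ with coefficients in $F_1$. For entries of cell $c$, put $g_e=w_cs_e$ and $g'_e=w_cs'_e$. From $1-s_e=\exp(x_e)/(1+\exp(x_e))$, every derivation satisfies

$$\frac{Dp_c}{p_c}=\Lambda(DX)_c+\sum_{e\in c}s_e\theta_D(x_e),$$

and the same identity holds with primes. By Eq. (8), $w$ annihilates both $\Lambda(DX)$ and $\Lambda'(DX')$. Therefore

$$\sum_eg_e\theta_D(x_e)=\sum_eg'_e\theta_D(x'_e)\qquad\text{for all }D, \tag{9}$$

where each sum runs over the entries of its own format.

Extend the $x'_e$ to a $\mathbb Q$-basis, modulo constants, of the span of all the $x_e$ and $x'_e$. By Lemma 10 we can choose $D$ so that $\theta_D$ equals one at a prescribed $x'_e$ and zero at every other basis element. All values of $\theta_D$ on the left of Eq. (9) are then rational. Hence each $g'_e$ is a rational linear combination of the entries of $g$.

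*Step 4: factoring one cell.* Fix a cell $c$. By Lemma 6, $\rho_c$ belongs to a minimal dependent set of functionals. It is nonzero, so this set contains another cell $c_0$. Let $w$ be the unique dependency on this set with $w_{c_0}=1$, extended by zero to the other cells. Then $w_c\ne0$.

Apply $\tau=\tau_{c,\lambda}$ to the dependency. Uniqueness gives $\tau w_c=w_c/\lambda$ and $\tau w_{c'}=w_{c'}$ for $c'\ne c$. Thus $\tau$ fixes every $g_e$. By Step 3, every $g'_e$ lies in $F_1$ and is fixed as well.

For the competitor's entries in cell $c$, it follows that $s'_e=g'_e/w_c$ lies in $F_1$ and satisfies $\tau s'_e=\lambda s'_e$. Applying $\tau$ to $p_c=p'_c$ gives

$$\prod_{e\in c}(1-\lambda s_e)=\prod_{e\in c}(1-\lambda s'_e)\qquad\text{for every real }\lambda\ne0.$$

This is an identity of polynomials in $\lambda$ over $F$. No $s_e$ or $s'_e$ is zero, so the two multisets of failure rates coincide as elements of $F$.

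In particular $L'_i=L_i$ for all $i$. Since $N'=N$ and $K,J>d$, Eq. (4) gives $r'=r$. Moreover $X'=\Pi X$ on $\mathcal B$, for a fixed permutation $\Pi$ of the entries that preserves each cell.

*Step 5: aligning the members.* The set $X(\mathcal B)$ is Zariski dense in $\mathcal V$, so $\Pi\mathcal V\subseteq\mathcal V$. Equality holds because $\Pi$ has finite order. Hence $\Pi$ preserves

$$\mathcal A=\{Y:Y+\mathcal V\subseteq\mathcal V\}.$$

We claim that $\mathcal A=\{Y:\bar Y=0\}$. Such matrices clearly belong to $\mathcal A$, and $\mathcal A\subseteq\mathcal V$ because $0\in\mathcal V$. If $\bar Y$ has rank $q$ with $1\le q\le r$, we can add a centered matrix of rank $r+1-q\le r$ to obtain rank $r+1$, since $K-1,J-1\ge r+1$. Such a $Y$ is not in $\mathcal A$, which proves the claim.

The indicator matrix of a column lies in $\mathcal A$. Its image under $\Pi$ therefore has rows that differ by constants. Each row sums to one, so the rows are equal. Thus $\Pi$ maps whole columns to whole columns within each query, and $\vartheta'$ is not a counterexample. □

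### B.6 Proof of Theorem 2

Let $\mathcal R$ be the $F_1$-span of the $\rho_c$, and let $q$ be its dimension. If $Kn<N$, then $q<N$. If $K<dL$, consider the matrices in $T$ supported on a query with $L$ subgoals. They form a space of dimension at least $\min(K,d)L>K$, on which only $K$ of the $\rho_c$ can be nonzero. Again $q<N$.

By Lemma 5, some transversal $\mathcal T$ of all cells has rank $q$. The $\xi_e$ together have rank $N$, so some $\xi_{e_0}$ lies outside its span. Ranks are invariant under permuting members, so we may assume that $e_0$ lies in a cell $c=\{m\}\times I_i$ with $m\in S$. Let $e_1\ne e_0$ be the entry of $\mathcal T$ in this cell.

Suppose the differential $dV^\ddagger(S)$ lies in $\mathcal R$. With $f_j=\prod_{m'\in S}s_{m'j}$, the contribution of query $i$ is $1/n$ times

$$dV_i(S)=\sum_{j\in I_i}f_j\prod_{j'\in I_i\setminus\{j\}}(1-f_{j'})\sum_{m'\in S}(1-s_{m'j})\,\xi_{m'j}.$$

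The space $\mathcal R$ is stable under all the automorphisms $\tau_{c',\lambda}$. By interpolation in $\lambda$, it contains every component of $dV^\ddagger(S)$ that is homogeneous in the variables $s_e$ of each cell.

Take the component of degree two in $c$, degree one in the other cells of query $i$ belonging to $S$, and degree zero elsewhere. Since $|S|\ge2$, no product of two $f_j$ contributes. Up to a nonzero constant, this component is

$$\eta=\sum_{j\in I_i}f_js_{mj}\,\xi_{mj}\in\mathcal R.$$

The matrix with rows $\eta$ and all the $\rho_{c'}$ therefore has rank $q$. Its entries are polynomials in the free variables $s_e$, and substituting values cannot raise its rank. In cell $c$, set $s_{e_0}=s_{e_1}=1$ and set the other variables to zero. The rows $\rho_c$ and $\eta$ become

$$\xi_{e_0}+\xi_{e_1}\qquad\text{and}\qquad\mu_0\xi_{e_0}+\mu_1\xi_{e_1},$$

where $\mu_0,\mu_1$ are distinct monomials in the variables of the other members of $S$. So $\xi_{e_0}$, $\xi_{e_1}$, and the $\rho_{c'}$ with $c'\ne c$ have rank at most $q$. Setting the remaining variables to the indicator of $\mathcal T$ gives rank $q+1$, a contradiction.

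Hence the Jacobians of $p$ and of $(p,V^\ddagger(S))$ have maximal ranks $q$ and $q+1$. By analyticity, both are attained almost everywhere. At such a point the constant rank theorem makes the level set of $p$ locally a manifold, on which $V^\ddagger(S)$ has nonzero differential. Its values there contain an open interval around the true value. There are finitely many teams, so one null set serves for all. □

### B.7 Proof of Proposition 3 and Corollary 4

By Fact 11(1), the tables with infinitely many preimages in $\mathcal V$ form a definable set of dimension less than $N$. If the parameters producing these tables were not null, they would contain a ball. By Lemma 6, the image of any ball has dimension $N$, a contradiction. This proves the proposition.

For the corollary, the case $K<dL$ is Theorem 2. Let $K\ge dL$. If $J\le d$, then $N=KJ>Kn$ and $n(K-dL)<d(K-d)$, so Theorem 2 applies as claimed. If $J>d$, Eq. (5) reads $Kn-N=n(K-dL)-d(K-d)$, which is negative when $K=dL$. Theorems 1 and 2 now give every case. □

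### B.8 Proof of Theorem 8

*Fitting the table.* Condition on the true parameters, and consider the squared loss divided by $Kn$. Its expectation at $\vartheta'$ is a constant plus $\|p(\vartheta')-p\|^2/(Kn)$. Each accuracy is Lipschitz in the sup norm of the parameters, with a constant depending only on $r,L,R$.

A $1/M$-net of the parameter box has $\exp(O((K+n)\log M))$ points. By Hoeffding's inequality and a union bound, the expected supremum deviation of the loss from its mean is $O(\sqrt{\log M/M})$. The minimizer's mean squared error is at most twice that deviation. By exchangeability, every cell satisfies

$$\mathbb E(\hat p_c-p_c)^2=O(M^{-1/3}). \tag{10}$$

*Inverting a small table.* Put $K_0=\max(k,dL+1)$ and $n_0=d(K_0-d)+1$. Fix a $K_0\times n_0$ subtable containing the team $S$ and query 1. Let $\Theta$ be its parameter box and $p^0$ its accuracy map.

Let $\mathcal E$ be the set of $\vartheta\in\Theta$ for which some $\vartheta'\in\Theta$ has the same subtable but a different $V_1(S)$. Add one point if this set is empty. It is subanalytic, and it is null by Corollary 4. The left side below vanishes whenever $p^0(\vartheta')=p^0(\vartheta)$, so Fact 11(2) on $\Theta\times\Theta$ gives

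$$\operatorname{dist}(\vartheta,\mathcal E)\,\big|V_1(S;\vartheta')-V_1(S;\vartheta)\big|\le A\,\|p^0(\vartheta')-p^0(\vartheta)\|^\beta.$$

The true parameters of the subtable have a bounded density. By Fact 11(3), they lie within distance $t$ of $\mathcal E$ with probability $O(t)$. Since $0\le V_1\le1$, Eq. (10) and Jensen's inequality yield

$$\mathbb E\,\big|V_1(S;\hat\vartheta)-V_1(S;\vartheta)\big|=O\big(t+M^{-\beta/6}/t\big).$$

Take $\gamma=\beta/12$ and $t=M^{-\gamma}$. Averaging over the exchangeable queries proves the first claim, with the same constant for every team.

*Choosing the team.* Let $K_1=\lceil M^{\gamma/(2k)}\rceil$. Summing the first claim over at most $K_1^k$ teams shows that $\hat S$ has expected regret $O(M^{-\gamma/2})$ against the best shortlisted team.

Partition the member box into equal cubes of side $\Theta(K_1^{-1/(2d)})$. There are $O(K_1^{1/2})$ cubes, each of probability $\Omega(K_1^{-1/2})$. By a Chernoff bound, every cube contains at least $k$ shortlisted members, except with probability $\exp(-\Omega(K_1^{1/2}))$.

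On that event, replace the members of an optimal team by distinct shortlisted members from the same cubes. Eq. (3) is Lipschitz in the member vectors, uniformly in $n$, so the replacement loses $O(K_1^{-1/(2d)})=O(M^{-\gamma/(4kd)})$. Adding the errors proves the second claim. □
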